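\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\ops}{\operatorname{ops}}
\title{$O(1)$ Additions per Product for Every Recursive\\
Ternary Square Matrix Multiplication Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rank-$r$ scheme for $n\times n$ matrix multiplication, applied
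recursively $k$ times, forms $r^k$ products.  We prove that if its
coefficients lie in $\{0,\pm1\}$ and $n^2\le r^{1-\delta}$, then these
same products can be prepared and decoded, over every ring, with
$(C_\delta+o(1))\,r^k$ additions and subtractions as $k\to\infty$.
The constant depends on $\delta>0$ alone.  By the recent lower bound
$\omega\ge9/4$, the choice $\delta=1/9$ is always available, so
\emph{one absolute constant bounds the leading coefficient of all
such schemes}.  The general bound of Alman and Yu was
$2^{O((\log n)^{0.67})}$.  When multiplication by a constant counts as
one operation, we obtain $C_\delta r^k$ operations for schemes with
$n^2\le r^{1-\delta}$ and arbitrary coefficients in any commutative
ring, at every depth $k\ge k_0(\delta)$.  It follows that over any
field and for any $\tau>2$, matrix multiplication has rank $O(n^\tau)$
if and only if it has arithmetic circuits of size $O(n^\tau)$.  Behind
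these results is a construction that applies any fixed matrix with
$r$ rows and at most $r^{1-\delta}$ columns to a polynomially large
batch of vectors, using $O_\delta(1)$ operations per output.  The
constants are very large and improve no small-format record.
\end{abstract}

\section{Introduction}\label{sec:intro}

A scheme that multiplies $n\times n$ matrices with $r$ products and
$a$ additions multiplies $n^k\times n^k$ matrices, by the usual
recursion, in
\[
\Bigl(1+\frac{a}{r-n^2}+o(1)\Bigr)\,r^k
\]
operations.  The rank $r$ fixes the exponent and the additions fix the
\emph{leading coefficient}.  Evaluating a dense scheme directly makes
this coefficient of order $n^2$, so a larger scheme with a better
exponent appears to carry a growing penalty.  Two lines of work try to
reduce it.

\paragraph{Particular schemes.}
Karstadt and Schwartz~\cite{KS20} moved part of the linear work into
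changes of basis, whose cost is of lower order, and brought Strassen's
coefficient down to $5$.  In their model the count for rank-23
$3\times3$ multiplication has fallen to $52$~\cite{Nielsen26} and then
to $51$~\cite{SP26}.  Sidebottom~\cite{Sidebottom26}, our starting
point, finds further classes at $51$ and determines exact optima class
by class.  That paper bounds the cost from below by a count of distinct
linear forms, and shows that optimal programs over $\F_2$ often fail to
lift to $\Z$.  Beniamini and Schwartz~\cite{BS19} let the change of
basis raise the dimension.  Their \emph{sparse decompositions} reach
coefficient $2$ for schemes with repeated linear forms on all three
sides; see also~\cite{HS23}.  Each of these savings comes from some
coincidence among the coefficients of the scheme at hand.

\paragraph{Arbitrary schemes.}
Alman and Yu~\cite{AY25} asked what can be guaranteed without such
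coincidences.  They observed by counting that the earlier techniques,
applied to a single step, cannot beat $n^2/\log n$ in general.  They
then obtained the coefficient $2^{O((\log n)^{0.67})}$, with scalar
multiplications counted as operations, by carrying out the linear
steps as rectangular matrix products.

Much more is now known about such products.  Coppersmith~\cite{Cop82}
came within $\log^2N$ of the optimal rank for the format
$N\times N^{0.172}\times N$, and Lee~\cite{Lee26} removed this factor
for the same range of exponents, short of its endpoint.  Following
OpenAI's bound $\omega\le9/4$~\cite{OAI26a}, it was shown
in~\cite{Uzn26,ABZ26} that $\omega(a,b,c)=a+b$ whenever
$a\ge b\ge c$ and $c(a+b)\le ab$.  These results do not give a bounded
leading coefficient.  Rank bounds do not count additions, and exponent
bounds leave a factor $N^{o(1)}$.  The shape needed is also demanding.
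The linear maps of a subcubic scheme have size $r\times n^2$ with
$n^2>r^{2/3}$, which is beyond the dual exponent $1/2$
(see~\cite{Lee26} for its history).

\paragraph{Contributions.}
Call a scheme of rank $r\ge2$ \emph{$\delta$-tall} if its two inputs
and its output each have at most $r^{1-\delta}$ coordinates, and
\emph{ternary} if it is an integer scheme with coefficients in
$\{0,\pm1\}$.
\begin{enumerate}
\item \textbf{A universal leading coefficient}
  (Theorem~\ref{thm:main}).  The $k$-th power of a $\delta$-tall
  ternary scheme can be evaluated with its own $r^k$ products and
  $(C_\delta+o(1))\,r^k$ additions.  No scalar multiplications are
  used.  With the lower bound $\omega\ge9/4$ of~\cite{OAI26b}, the
  constant is absolute for all ternary $n\times n$ schemes
  (Corollary~\ref{cor:absolute}).  The program is a sparse
  decomposition of $O_\delta(1)$ recursive steps taken together, which
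  is why the counting barrier for one step does not apply.
\item \textbf{Linear-size circuits for tall matrices in batch}
  (Theorem~\ref{thm:batch}).  Over any commutative ring, a fixed
  $r\times m$ matrix with $m\le r^{1-\delta}$ can be applied to
  $M\ge r^{\kappa(\delta)}$ vectors with $O_\delta(rM)$ additions and
  scalar multiplications.
\item \textbf{Rank controls total cost}
  (Theorem~\ref{thm:uniform}, Corollary~\ref{cor:rank}).  With scalar
  multiplications allowed, every $\delta$-tall scheme costs at most
  $C_\delta r^k$ operations for all $k\ge k_0(\delta)$.  For $\tau>2$,
  a rank bound $O(n^\tau)$ therefore yields circuits of size
  $O(n^\tau)$, with no logarithmic loss.
\item \textbf{The counting floor and the sign gap}
  (Section~\ref{sec:floor}).  For high powers of a ternary leg whose
  distinct rows form a $\delta$-tall matrix, the floor
  of~\cite{Sidebottom26} is tight up to a factor depending only on
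  $\delta$.  For high powers of $\delta$-tall schemes, the gap between
  $\F_2$ and any sign model is bounded in the same way.
\end{enumerate}
The algorithms keep the products of the given scheme.  One could
instead discard a scheme of exponent above $9/4$ in favour of a faster
one, but the resulting bounds would depend on the gap between the
exponents.  Our constants do not.  They are, however, far too large
for practice, and we have not optimized them.

\paragraph{Method and sources.}
Let $U$ be a tall matrix and $B$ a batch of input vectors.  We write
each entry of $UB$ as one scalar multiple of a shared value, plus an
error.  The errors are sums of arrays with a tensor structure.  Each
summand is compressible along a constant fraction of its axes, but
which axes these are varies with the summand.  The central step,
Proposition~\ref{prop:deep}, generates all such sums with $O(1)$
additions per entry.  It gives each member of the batch a few random
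axes and treats the unlucky members as erasures.

Several ingredients are borrowed.  The erasure step uses expanders as
in Spielman's codes~\cite{Spi96}.  Lemma~\ref{lem:twist} is modelled on
the separation of a shared tensor leg in~\cite{OAI26a}, whose
polynomial form appears in~\cite{ABZ26,Lu26}.  Its complementary
coordinate sets follow~\cite{CKSU05}.  The residue identity in
Proposition~\ref{prop:wide} is of the kind used in cross-subspace
alignment~\cite{JJ21}.  The sparsification there combines the
non-rigidity argument for Kronecker powers~\cite{AW17,Alm21,Kiv21} with
a splitting of products similar to that in~\cite{AVW26}.

\section{The cost model}\label{sec:model}

Let $R$ be a commutative ring.  A \emph{scheme} of rank $r$ over $R$
consists of three matrices $U,V,W$ with $r$ rows each, called its
\emph{legs}.  It computes the bilinear map
$(x,y)\mapsto W^{\top}(Ux\odot Vy)$, where $\odot$ is the entrywise
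product.  Its \emph{$k$-th power} has legs
$U^{\otimes k},V^{\otimes k},W^{\otimes k}$.  If the scheme multiplies
$n\times n$ matrices, its $k$-th power multiplies $n^k\times n^k$
matrices, with exactly the products formed by $k$ levels of recursion.
A matrix is \emph{$\delta$-tall} if it has $r\ge2$ rows and at most
$r^{1-\delta}$ columns.  Throughout, $0<\delta<1$.

An \emph{addition} is a gate $x+y$ or $x-y$.  Copies, zeros and sign
changes are free.  An \emph{operation} of a linear circuit is an
addition or a multiplication by an element of $R$.  A circuit made of
additions alone can be run in any abelian group.  Thus an integer
matrix multiplication scheme evaluated by additions and its own
products is valid over every ring, commutative or not.

We use two standard facts; see~\cite[Chapter~13]{BCS97} for the first.

\begin{proposition}[transposition and powers]\label{prop:standard}
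Suppose that an $a\times b$ matrix $X$ is computed with $s$
operations.  Then $X^{\top}$ is computed with at most $s+a$ operations,
and $X^{\otimes k}$ with at most $s\sum_{i=1}^k a^{i-1}b^{k-i}$.  If
the circuit for $X$ uses only additions, so do these.
\end{proposition}

The second bound comes from applying $X$ along one axis at a time.
Stage $i$ applies it to $a^{i-1}b^{k-i}$ vectors.

\paragraph{A ring with interpolation points.}
Let $\ell$ be a prime, which will depend only on $\delta$.  Let $\zeta$
be a primitive $\ell$-th root of unity, and put
\[
\Omega=\Z[\zeta],\qquad \A=R\otimes_{\Z}\Omega .
\]
The $\ell$ elements $1+\zeta+\dots+\zeta^{i-1}$, $0\le i<\ell$, have
pairwise differences that are units of $\Omega$ (cyclotomic units).  We
store an element of $\A$ as its $\ell-1$ coordinates in $R$ with
respect to $1,\zeta,\dots,\zeta^{\ell-2}$.  Adding in $\A$, or
multiplying by a fixed element of $\Omega$, takes a bounded number of
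additions in $R$.  For $\alpha\in\Omega$, let $\|\alpha\|$ be the
largest absolute row sum of the integer matrix of multiplication by
$\alpha$.  This norm is subadditive and submultiplicative.

No implied constant below depends on $R$.

\section{Cheap modules}\label{sec:cheap}

An $\A$-submodule $\cJ\subseteq\A^N$ is \emph{cheap}, with constants
$C$ and $\eta>0$, if for every $M\ge N$ there is a circuit with
\[
\text{at most } CNM \text{ additions}\qquad\text{and}\qquad
\text{at most } CN^{1-\eta}M \text{ inputs},
\]
and no other gates, whose image contains $\cJ^M$.  We do not yet ask
how the right inputs are found.  When we call a family of modules
cheap, we mean that $C$ and $\eta$ are the same for the whole family.
They may depend on $\ell$ and on the parameters declared fixed.  A sum
of boundedly many cheap submodules of $\A^N$ is cheap: run their
circuits side by side and add the outputs.

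\begin{lemma}[erasures]\label{lem:erasure}
For every $M\ge1$ there is a $0/1$ matrix $E$ of size
$M\times\lfloor M/2\rfloor$, with at most six ones per row, that has
the following property.  For every abelian group $\cV$, any at most
$M/400$ coordinates of $EP$ can be given arbitrary values by a suitable
choice of $P\in\cV^{\lfloor M/2\rfloor}$.
\end{lemma}

\begin{proof}
We may assume $M\ge400$.  Put $M'=\lfloor M/2\rfloor\ge M/3$.  Each row
picks six columns independently and uniformly, and has ones there.
Call a set of $s$ rows \emph{bad} if no column contains exactly one $1$
within these rows.  A bad set meets at most $3s$ columns.  For
$1\le s\le M/400$, the probability that some set of size $s$ is bad is
therefore at most
\[
\binom Ms\binom{M'}{3s}\Bigl(\frac{3s}{M'}\Bigr)^{6s}
\le\Bigl(729\,e^4\,\frac{s^2}{M^2}\Bigr)^{s}\le4^{-s}.
\]
These bounds sum to less than $1$, so some $E$ has no such bad set.
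Now induct on the number of prescribed coordinates.  One of the
prescribed rows has a column to itself.  Satisfy the others first, and
then adjust the entry of $P$ in that column.
\end{proof}

Let $\Lambda$ be a $K\times p$ matrix over $\Omega$.  Regard
$\A^{[K]^t}$ as the arrays with $t$ axes of length $K$.  For
$S\subseteq[t]$, let $\cV_S$ be the image of the Kronecker product that
has $\Lambda$ on the axes in $S$ and $I_K$ on the others.  Define
\[
\cD_\Lambda(t,\tau)=\sum_{|S|\ge\tau}\cV_S,
\qquad
g(\gamma)=\lceil1600/\gamma\rceil .
\]
For example, if $\Lambda$ is a single column of ones, then $\cV_S$
consists of the functions that do not depend on the coordinates in $S$.

\begin{proposition}[many compressible axes]\label{prop:deep}
Fix $0<\gamma\le1$ and a $K\times p$ matrix $\Lambda$ over $\Omega$
with $1\le p\le K/(4g(\gamma))$.  The modules
$\cD_\Lambda(t,\gamma t)$, $t\ge1$, are cheap.
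\end{proposition}

\begin{proof}
Write $g=g(\gamma)$ and $\cD=\cD_\Lambda$.

\emph{One round.}  Suppose $\tau\ge\gamma t/2$ and $M\ge t\ge1$.  We
construct a circuit with $O(MK^t)$ additions that maps
$\cD(t-1,\tau-1)^{M^*}$ onto a set containing $\cD(t,\tau)^M$, where
\begin{equation}\label{eq:round}
M\le M^*\le\tfrac34KM .
\end{equation}

Give each $i\in[M]$ independent uniformly random axes
$w(i,1),\dots,w(i,g)$.  Say that $i$ is \emph{erased} for $S$ if none
of them lies in $S$.  If $|S|\ge\tau$, this has probability at most
$(1-\gamma/2)^g\le e^{-800}$.  Hence more than $M/400$ indices are
erased with probability at most $2^Me^{-2M}$.  There are at most
$2^t\le2^M$ sets $S$, and $4<e^2$.  So we can fix the axes such that
every $S$ with $|S|\ge\tau$ erases at most $M/400$ indices.

The circuit takes arrays $P_1,\dots,P_{\lfloor M/2\rfloor}$ in
$\A^{[K]^t}$.  For each $i\in[M]$ and $j\in[g]$ it also takes an array
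$Y_{ij}$ whose axis $w(i,j)$ has length $p$ and whose other axes have
length $K$.  It outputs
\[
Z_i=(EP)_i+\sum_{j=1}^g\Lambda^{(w(i,j))}Y_{ij}\qquad(i\in[M]),
\]
where $E$ is from Lemma~\ref{lem:erasure} and $\Lambda^{(w)}$ applies
$\Lambda$ along axis $w$.  This takes $O(MK^t)$ additions.  Cut each
array of $P$ into $K$ slices along its first axis, and each $Y_{ij}$
into $p$ slices along axis $w(i,j)$.  The input then consists of
$M^*=K\lfloor M/2\rfloor+gpM$ arrays with $t-1$ axes of length $K$,
and~\eqref{eq:round} holds.

By linearity it suffices to produce each $Z\in\cV_S^M$, for one set $S$
with $|S|\ge\tau$ at a time.  By Lemma~\ref{lem:erasure}, choose $P$
with entries in $\cV_S$ such that $(EP)_i=Z_i$ for every erased $i$.
For each remaining $i$, pick $j$ with $w=w(i,j)\in S$.  The difference
$Z_i-(EP)_i$ lies in $\cV_S$.  It therefore equals
$\Lambda^{(w)}Y_{ij}$ for an array $Y_{ij}$ whose slices lie in
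$\cV_{S\setminus\{w\}}$.  Set all other $Y$'s to zero.  The slices of
$P$ lie in $\cV_{S\setminus\{1\}}$.  Thus every input slice belongs to
$\cD(t-1,\tau-1)$, as required.

\emph{Iteration.}  Start from $\cD(t,\gamma t)^M$ with $M\ge K^t$, and
perform $\lfloor\gamma t/2\rfloor$ rounds, each supplying the inputs of
the one before.  After $i$ rounds the threshold is
$\gamma t-i\ge\gamma(t-i)/2$ and the number of arrays is still at least
$t$, so the hypotheses persist.  By~\eqref{eq:round}, these arrays have
at most $(3/4)^iMK^t$ entries in all.  The costs of the rounds
therefore sum to $O(MK^t)$.  The final number of inputs is
$O\bigl((3/4)^{\gamma t/2}MK^t\bigr)$, which is $O((K^t)^{1-\eta}M)$
for a fixed $\eta>0$.
\end{proof}

\begin{lemma}[set systems]\label{lem:sets}
Fix $0<\eps<1/2$.  There are integers $q$ and $D$, depending only on
$\eps$, with the following property.  For every $N\ge2$ there are an
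integer $h$ with
\[
N\le D^h=O(N^{1+2\eps}),
\]
sets $S_1,\dots,S_N\subseteq[qh]$ of size $h$, and a cheap module
$\cC\subseteq\A^{[D]^{qh}}$.  For all $l\ne l'$, the module $\cC$
contains every function that does not depend on the coordinates in
$S_l\setminus S_{l'}$.
\end{lemma}

\begin{proof}
Put $D=4g(\eps/q)$ and $Q=q^{1-\eps}/2$.  We have
$q\le D\le6404\,q/\eps$ and $(1-\eps)(1+2\eps)>1$.  So for large $q$,
\[
2\le Q\le D\le Q^{1+2\eps}.
\]
Taking $h=\lceil\log_QN\rceil$ gives the bounds on $D^h$.

At most $2^hq^{\eps h}$ words of $[q]^h$ lie at Hamming distance less
than $\eps h$ from a given word.  Greedy selection therefore finds at
least $Q^h\ge N$ words at pairwise distance at least $\eps h$.  Replace
each word $c$ by its graph $\{(i,c_i):i\in[h]\}$, a subset of
$[h]\times[q]\cong[qh]$.  The resulting sets satisfy
$|S_l\setminus S_{l'}|\ge\eps h$.  Take $\cC=\cD_\Lambda(qh,\eps h)$,
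where $\Lambda$ is a column of $D$ ones.  It is cheap by
Proposition~\ref{prop:deep} with $\gamma=\eps/q$.
\end{proof}

\section{Separators}\label{sec:sep}

A \emph{separator} of \emph{width} $m$ and \emph{length} $\rho$ on a
finite set $\Xi$ consists of vectors
\[
\lambda_{l,s}(y),\ \mu_{l,s}(y)\in\Omega^\rho
\qquad(l,y\in\Xi,\ s\in[m])
\]
and an \emph{error module} $\cJ\subseteq\A^\Xi$, such that for all
$l,s,s'$,
\begin{equation}\label{eq:sep}
\Bigl(\langle\lambda_{l,s}(y),\mu_{l,s'}(y)\rangle
-[s=s']\,[y=l]\Bigr)_{y\in\Xi}\in\cJ .
\end{equation}
Here $\langle\cdot,\cdot\rangle$ is the standard bilinear pairing, and
a bracketed condition stands for its indicator.  Nothing is required
of pairs with different values of $l$.  The next lemma handles those
pairs, and so reduces the inner dimension of a matrix product from $m$
to $\rho$.

\begin{lemma}[reducing the inner dimension]\label{lem:twist}
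Take a separator as above with $N=|\Xi|\ge2$.  Take $q,D,h,\cC$ and the
sets $(S_l)_{l\in\Xi}$ from Lemma~\ref{lem:sets}, and put
\[
n=D^h,\qquad M=ND^{(q-1)h},\qquad X=\Xi\times[D]^{qh}.
\]
There are a bijection $X\to[n]\times[M]$ and, for $e\in X$, linear maps
$u_e\colon\A^{n\times m}\to\A^\rho$ and
$v_e\colon\A^{m\times M}\to\A^\rho$ such that for all $A$ and $B$,
\[
(AB)_e=\langle u_e(A),v_e(B)\rangle+Z_e+Z'_e .
\]
Here every slice $Z(\cdot,x)$ lies in $\cJ$ and every slice
$Z'(y,\cdot)$ lies in $\cC$.
\end{lemma}

\begin{proof}
Index rows by $[D]^h$ and columns by $\Xi\times[D]^{(q-1)h}$.  Let
$\bar S_l$ be the complement of $S_l$.  Send $(l,x)\in X$ to row
$x|_{S_l}$ and column $(l,x|_{\bar S_l})$, listing coordinates in
increasing order.  This is a bijection.  Put
\[
a_{l,s}(x)=A\bigl(x|_{S_l},\,s\bigr),\qquad
b_{l,s}(x)=B\bigl(s,\,(l,x|_{\bar S_l})\bigr),
\]
so that $(AB)_{(l,x)}=\sum_sa_{l,s}(x)b_{l,s}(x)$.  Define
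\begin{equation}\label{eq:uv}
u_{(y,x)}(A)=\sum_{l,s}a_{l,s}(x)\,\lambda_{l,s}(y),\qquad
v_{(y,x)}(B)=\sum_{l,s}b_{l,s}(x)\,\mu_{l,s}(y).
\end{equation}
Their pairing is the sum, over $l,s,l',s'$, of
\[
a_{l,s}(x)\,b_{l',s'}(x)\,
\langle\lambda_{l,s}(y),\mu_{l',s'}(y)\rangle .
\]
For fixed $x$, by~\eqref{eq:sep}, the terms with $l=l'$ sum to
$(AB)_{(y,x)}$ plus a function of $y$ that lies in $\cJ$.  For fixed
$y$, a term with $l\ne l'$ involves only the coordinates of $x$ in
$S_l\cup\bar S_{l'}$.  It does not depend on those in
$S_{l'}\setminus S_l$, and so it lies in $\cC$.
\end{proof}

The lemma uses about $|\Xi|$ rows.  We need two separators.  The first
has length one, but its set $\Xi$ is much larger than its width.  The
second has $|\Xi|$ close to its width, and its length is a small power
of its width.

\begin{proposition}[length one]\label{prop:narrow}
There is an absolute constant $a_0\ge1$ such that every $m\ge2$ admits
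a separator of width $m$ and length $1$, with entries in $\{0,1\}$, a
cheap error module, and $m\le|\Xi|=O(m^{a_0})$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:sets} with $\eps=1/4$ and $N=m$.  Put
$\Xi=[D]^{qh}$, $\cJ=\cC$ and $a_0=3q/2$, and define
\[
\lambda_{l,s}(y)=[\,y\text{ agrees with }l\text{ outside }S_s\,],
\qquad
\mu_{l,s}(y)=[\,y\text{ agrees with }l\text{ on }S_s\,].
\]
Then $\lambda_{l,s}(y)\mu_{l,s}(y)=[y=l]$.  For $s\ne s'$, the product
$\lambda_{l,s}\mu_{l,s'}$ does not depend on the coordinates in
$S_s\setminus S_{s'}$.
\end{proof}

\begin{proposition}[nearly full width]\label{prop:wide}
Fix $0<\eps<1/2$.  For a suitable prime $\ell$ depending only on
$\eps$, every sufficiently large $m$ admits a separator of width $m$
and length at most $m^{3\eps}$, with a cheap error module and
$m\le|\Xi|\le m^{1+2\eps}$.  The entries of its vectors have norm
$m^{O(1)}$.
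\end{proposition}

\begin{proof}
Choose $p$ with $p^\eps\ge4g(\eps)$, and put $K=4g(\eps)\,p$.  Then
$K\le p^{1+\eps}$ and $4\le p^\eps$.  Take a prime $\ell\ge2K+p$.
Choose elements $f_1,\dots,f_K,z_1,\dots,z_{K+p}$ of $\Omega$ whose
pairwise differences are all units.

\emph{Step 1: an exact identity.}  Let $Q(z)=\prod_l(z-f_l)$.  Consider
the rational functions $\varphi=P/Q$ with $\deg P<K+p$.  Lagrange
interpolation of $P$ expresses their residues through their values:
\[
\operatorname{Res}_{f_l}\varphi=\sum_{\xi=1}^{K+p}T_{l\xi}\,\varphi(z_\xi),
\qquad
T_{l\xi}=
\frac{\prod_{\xi'}(f_l-z_{\xi'})}{Q'(f_l)}\cdot
\frac1{f_l-z_\xi}\cdot
\frac{Q(z_\xi)}{\prod_{\xi'\ne\xi}(z_\xi-z_{\xi'})}.
\]
Apply this to $\varphi=(z-f_l)^{s-s'-1}$ with $0\le s'\le s<p$.  If
$s=s'$, the vector of residues is the unit vector $e_l$.  If $s>s'$,
then $\varphi$ is a polynomial of degree less than $p$, and the vector
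of residues is zero.

Let $t$ satisfy $p^t/(pt)\ge m$; we fix it in Step~4.  By the
pigeonhole principle, $\{0,\dots,p-1\}^t$ contains $m$ words with the
same coordinate sum.  Use these as the indices $s$.  If $s\ne s'$, then
$s_w>s'_w$ for some $w$.  For $l\in[K]^t$ and $\xi\in[K+p]^t$, put
\[
\alpha_{l,s}(\xi)=\prod_{w=1}^t(z_{\xi_w}-f_{l_w})^{s_w},\qquad
\beta_{l,s}(\xi)=\prod_{w=1}^t(z_{\xi_w}-f_{l_w})^{-s_w-1}.
\]
The vector $\alpha_{l,s}\odot\beta_{l,s'}$ is a tensor product.  If
$s\ne s'$, then $T$ annihilates at least one of its factors.  Hence
\begin{equation}\label{eq:exact}
T^{\otimes t}(\alpha_{l,s}\odot\beta_{l,s'})=[s=s']\,e_l .
\end{equation}

We next split $T^{\otimes t}$ into a sparse matrix and a matrix whose
columns lie in a cheap module.  Up to scaling rows and columns by
units, $T$ is a Cauchy matrix.  By Cauchy's determinant formula, all
its minors are units.  Thus $T=F\,[\,I_K\mid\Lambda\,]$, where $F$
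consists of the first $K$ columns and $\Lambda$ is a $K\times p$ matrix
over $\Omega$.  Gaussian elimination with unit pivots gives
$F=F_1\cdots F_c$, where each $F_i$ is diagonal or differs from $I_K$
in one off-diagonal entry.  None of these matrices depends on $t$.

\emph{Step 2: the square factor.}  Let $H_2$ be the binary entropy
function.  Choose $\nu>0$ with $K\nu\le1/2$ and $cH_2(K\nu)\le1$.  Call
a word in $[K]^t$ \emph{balanced} if no symbol has frequency above
$1/K+\nu$.  Every symbol of a balanced word then has frequency at least
$1/K-(K-1)\nu$.  Let $\Pi$ be the coordinate projection onto the
balanced words.

Suppose $F_i$ has its off-diagonal entry at $(a,a')$.  The $(x,x')$
entry of $F_i^{\otimes t}$ vanishes unless $x'$ arises from $x$ by
changing some occurrences of $a$ into $a'$.  When both words are
balanced, there are at most $K\nu t$ changes.  So
$\Pi F_i^{\otimes t}\Pi$ has at most $2^{H_2(K\nu)t}$ nonzero entries
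per row.  The same bound is trivial for diagonal $F_i$.  Therefore
\[
\Sigma_1=\Pi F_1^{\otimes t}\,\Pi F_2^{\otimes t}\,\Pi\cdots
F_c^{\otimes t}\,\Pi
\]
has at most $2^t$ nonzero entries per row.  Removing the projections
one at a time from the left gives $F^{\otimes t}=\Sigma_1+J_1$ with
\[
J_1=\sum_{i=0}^c(F_1\cdots F_i)^{\otimes t}\,(I-\Pi)\,
\bigl(F_{i+1}^{\otimes t}\Pi\cdots F_c^{\otimes t}\Pi\bigr),
\]
where empty products are identities.  Every column of $J_1$ is thus a
combination of vectors $(F_1\cdots F_i)^{\otimes t}e_x$ with $x$
unbalanced.

Call a word in $[K]^b$ \emph{skewed} if some symbol has frequency above
$1/K+\nu/2$.  By Hoeffding's inequality, the proportion of skewed words
is at most $Ke^{-\nu^2b/2}$.  Fix $b$ so that this is at most
$1/(4g(\nu/2))$, and require $b\mid t$.  Cut an unbalanced word into
$t/b$ blocks of length $b$.  At least a fraction $\nu/2$ of its blocks
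are skewed, since otherwise every symbol would have overall frequency
at most $\nu/2+(1/K+\nu/2)$.  Let $\Lambda_i$ consist of the columns of
$(F_1\cdots F_i)^{\otimes b}$ indexed by skewed words.  Regarding each
block as one axis, we conclude that the columns of $J_1$ lie in
\[
\cJ_1=\sum_{i=0}^c
\cD_{\Lambda_i}\Bigl(\frac tb,\ \frac\nu2\cdot\frac tb\Bigr).
\]
This module is cheap by Proposition~\ref{prop:deep}.

\emph{Step 3: the extra columns.}  Write
$[\,I_K\mid\Lambda\,]^{\otimes t}=\Sigma_2+J_2$.  Here $J_2$ keeps the
columns whose index has at least $\eps t$ symbols greater than $K$, and
$\Sigma_2$ keeps the others.  A nonzero entry in a given row of
$\Sigma_2$ is determined by the positions and values of these symbols.
So each row of $\Sigma_2$ has at most $2^tp^{\eps t}$ nonzero entries.
The columns of $F^{\otimes t}J_2$ lie in
$\cJ_2=\cD_{F\Lambda}(t,\eps t)$, which is cheap because
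$p=K/(4g(\eps))$.  Altogether,
\[
T^{\otimes t}=\Sigma+J,\qquad
\Sigma=\Sigma_1\Sigma_2,\qquad J=J_1\Sigma_2+F^{\otimes t}J_2 .
\]
Each row of $\Sigma$ has at most $(4p^\eps)^t\le p^{2\eps t}$ nonzero
entries.  The columns of $J$ lie in the cheap module
$\cJ=\cJ_1+\cJ_2$.

\emph{Step 4: the separator.}  Put $\Xi=[K]^t$.  For $y\in\Xi$, let
$\xi$ run over the support of row $y$ of $\Sigma$, and set
\[
\lambda_{l,s}(y)=\bigl(\Sigma_{y\xi}\,\alpha_{l,s}(\xi)\bigr)_\xi,
\qquad
\mu_{l,s}(y)=\bigl(\beta_{l,s}(\xi)\bigr)_\xi,
\]
padded with zeros to a common length.  By~\eqref{eq:exact}, the vector
in~\eqref{eq:sep} equals $-J(\alpha_{l,s}\odot\beta_{l,s'})$, which
lies in $\cJ$.

Take $t$ to be the least positive multiple of $b$ with
$p^t/(pt)\ge m$.  Then $p^t=O(m\log m)$.  For large $m$ this gives
$m\le K^t\le m^{1+2\eps}$ and $p^{2\eps t}\le m^{3\eps}$.  Finally,
every entry of the vectors is a sum of $2^{O(t)}$ products, each of
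$O(t)$ elements from a fixed finite subset of $\Omega$.  Its norm is
therefore $2^{O(t)}=m^{O(1)}$.
\end{proof}

\section{The universal leading coefficient}\label{sec:result}

We apply Lemma~\ref{lem:twist} twice.  The first application uses most
of the rows of $U$ and makes the inner dimension small.  The second
reduces the inner dimension to one.  Because $U$ is tall, enough rows
remain for each resulting value to be shared by many outputs.

\begin{proposition}[factorization]\label{prop:factor}
For every $\delta$ there are constants $C,\kappa,r_0$ and
$0<\eta\le\delta$ with the following property.  Let $U$ be a
$\delta$-tall matrix over $R$ with $r\ge r_0$ rows.  Then for some
$M\le r^\kappa$ there is a factorization over $R$
\[
U\otimes I_M=GH
\]
in which $G$ has at most $r^{1-\eta}M$ columns and is computed with at
most $CrM$ operations.

If $R=\Z$ and the entries of $U$ have absolute value at most $r^c$,
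then $G$ can be computed by additions alone.  The constants then
depend on $\delta$ and $c$.
\end{proposition}

\begin{proof}
\emph{Parameters.}  Pad $U$ with zero columns so that it has
$m=\lfloor r^{1-\delta}\rfloor$ of them.  Put
$\eps=\delta/(12+12a_0)$.  Take $\ell$ and a separator of width $m$
from Proposition~\ref{prop:wide}, and pad its length to
$\rho=\lceil r^{3\eps}\rceil$.  Take a separator of width $\rho$ and
length $1$ from Proposition~\ref{prop:narrow}.  Applying
Lemma~\ref{lem:twist} to them, with this $\eps$, gives data
$(n_1,M_1,X_1,u,v)$ and $(n_2,M_2,X_2,u',v')$ with
\[
n_1=O\bigl(m^{(1+2\eps)^2}\bigr)=O(r^{1-\delta+6\eps}),\qquad
n_2=O(\rho^{2a_0})=O(r^{6a_0\eps}).
\]
Hence $n_1n_2=O(r^{1-\delta/2})$.  Put $n_3=\lceil r/(n_1n_2)\rceil$,
so that $1/n_3=O(r^{-\delta/2})$.  For large $r$ we have
$n_1n_2n_3\le2r$, and we pad $U$ to $n_1n_2n_3$ rows.

The two applications involve four cheap modules.  Each has between
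$r^{c_1}$ and $r^{c_2}$ coordinates, for constants $c_1,c_2>0$.  Let
$M_3$ be the largest of these four numbers of coordinates, and put
$M=M_1M_2M_3=r^{O(1)}$.

\emph{The decomposition.}  Let $B\in R^{m\times M}$.  Cut $U$ into
blocks $U_{a,i}$ of $n_1$ rows, with $a\in[n_2]$ and $i\in[n_3]$.  Cut
$B$ into blocks $B_{b,j}$ of $M_1$ columns, with $b\in[M_2]$ and
$j\in[M_3]$.  Up to two error arrays, entry $e\in X_1$ of
$U_{a,i}B_{b,j}$ equals
\[
\langle u_e(U_{a,i}),\,v_e(B_{b,j})\rangle .
\]
For fixed $e,i,j$, this is entry $(a,b)$ of a product
$A_{e,i}B'_{e,j}$.  Here $A_{e,i}$ is the $n_2\times\rho$ matrix with
rows $u_e(U_{a,i})$, and $B'_{e,j}$ is the $\rho\times M_2$ matrix with
columns $v_e(B_{b,j})$.  Apply the second instance of
Lemma~\ref{lem:twist} to this product, identifying $(a,b)$ with
$e'\in X_2$.  We obtain
\begin{equation}\label{eq:final}
(UB)_{e,e',i,j}=\theta_{e,e',i}\;y_{e,e',j}
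+\sum_{\iota=1}^4Z^{(\iota)}_{e,e',i,j},
\end{equation}
where $\theta_{e,e',i}=u'_{e'}(A_{e,i})\in\A$ depends only on $U$, and
$y_{e,e',j}=v'_{e'}(B'_{e,j})\in\A$.  For each $\iota$, the entries are
partitioned, independently of $B$, into at least $M_3$ slices.  Every
slice of $Z^{(\iota)}$ lies in the $\iota$-th cheap module.

\emph{The circuit.}  There are at most $2rM$ entries
in~\eqref{eq:final}.  By cheapness, each $Z^{(\iota)}$ lies in the
image of a fixed circuit with $O(rM)$ additions and
$O(r^{1-\eta_1}M)$ inputs, for some constant $\eta_1>0$.  Take the
values $y_{e,e',j}$ as further inputs.  They do not depend on $i$, so
there are only $O(rM/n_3)=O(r^{1-\delta/2}M)$ of them.
Evaluate~\eqref{eq:final} with $O(1)$ further operations per entry.
Keep the coefficient of $1$ in each result, and discard the padded
rows.

Let $G$ be the matrix of this $R$-linear circuit.  For small $\eta$
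and large $r$, it has at most $r^{1-\eta}M$ columns.  Its image
contains $UB$ for every $B$.  Choosing a preimage of each column of
$U\otimes I_M$ defines $H$.

\emph{The integer case.}  The only gates that are not additions are
the multiplications by the $\theta$'s.  By~\eqref{eq:uv} and the bounds
on the entries of the separators, $\|\theta_{e,e',i}\|\le r^{O(1)}$.
So each product $\theta y$ requires $O(1)$ multiples of coordinates of
$y$ by integers of absolute value $r^{O(1)}$.  Such an integer has
$O(1)$ digits in base $\Delta=\lceil r^{\delta/4}\rceil$.  For each
coordinate $x$ of each $y$, give the circuit separate inputs standing
for all the multiples $d\Delta^wx$, with $0\le d<\Delta$ and
$0\le w\le O(1)$.  This makes $O(r^{1-\delta/4}M)$ inputs.  Every
coordinate of $\theta y$ is a signed sum of $O(1)$ of them.  The image
still contains every $UB$, and we define $H$ as before.
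\end{proof}

We have no useful bound on the cost of $H$ so far.  In a recursion none
is needed, because $H$ can play the part of the change of basis.

\begin{theorem}[universal leading coefficient]\label{thm:main}
For every $\delta$ and $c\ge0$ there are constants $C$ and $j$ with the
following properties.
\begin{enumerate}
\item[(i)] Let $U$ be a $\delta$-tall integer matrix with $r$ rows and
  entries of absolute value at most $r^c$.  Then $U^{\otimes j}=GH$
  over $\Z$, where $G$ has at most $r^j/2$ columns and is computed with
  at most $Cr^j$ additions.
\item[(ii)] For such a matrix, $U^{\otimes k}$ is computed with at most
  $(2C+o(1))\,r^k$ additions as $k\to\infty$.
\item[(iii)] If all three legs of an integer scheme are such matrices,
  its $k$-th power is evaluated with its $r^k$ products and at most
  $(6C+1+o(1))\,r^k$ additions.
\end{enumerate}
All conversions are included in (ii) and (iii).  The $o(1)$ terms may
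depend on the matrices.
\end{theorem}

\begin{proof}
(i) Take the constants of Proposition~\ref{prop:factor}, with $\kappa$
an integer and $r_0^\eta\ge4$.  Both hypotheses on $U$ are preserved by
Kronecker powers.  After replacing $U$ by $U^{\otimes j_0}$ with
$2^{j_0}\ge r_0$, we may therefore assume $r\ge r_0$.  If $U$ has $m$
columns, then
\[
U^{\otimes(\kappa+1)}=(U\otimes I_{r^\kappa})\,
(I_m\otimes U^{\otimes\kappa}).
\]
Divide the $r^\kappa$ vectors of the left factor into batches of size
$M$, padding the last batch.  This at most doubles their number.
Apply Proposition~\ref{prop:factor} to each batch, and absorb the right
factor into $H$.  The resulting $G$ takes $O(r^{\kappa+1})$ additions
and has at most $2r^{\kappa+1-\eta}\le r^{\kappa+1}/2$ columns.  So
$j=j_0(\kappa+1)$ works.

(ii) Return to the original $r\times m$ matrix $U$, and put $N=r^j$.
We have $U^{\otimes ji}=G^{\otimes i}H^{\otimes i}$.  By
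Proposition~\ref{prop:standard}, $G^{\otimes i}$ takes at most
\[
CN\sum_{w=1}^iN^{w-1}(N/2)^{i-w}\le2CN^i
\]
additions.  The integer matrix $H$ has some circuit of additions, and
both its dimensions are at most $N-1$.  So $H^{\otimes i}$ takes
$O_U(i(N-1)^i)=o(N^i)$ additions.  For $k=ji+w$ with $0\le w<j$, first
apply $U^{\otimes w}$ directly to $m^{ji}$ vectors, at cost $o(r^k)$.
Then apply $U^{\otimes ji}$ to the resulting $r^w$ vectors.

(iii) Use (ii) for each leg.  Transposing the third circuit costs at
most $r^k$ more additions.
\end{proof}

The next statement is the only one that relies on a lower bound for
matrix multiplication.  We use the result of~\cite{OAI26b} that the
exponent of square matrix multiplication is $\omega=9/4$.

\begin{corollary}[one constant for all schemes]\label{cor:absolute}
There is an absolute constant $C^*$ with the following property.  For
every $n\ge2$ and every ternary rank-$r$ scheme for $n\times n$
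matrices, the $k$-th power of the scheme multiplies $n^k\times n^k$
matrices over every ring with its $r^k$ products and at most
$(C^*+o(1))\,r^k$ additions, as $k\to\infty$.
\end{corollary}

\begin{proof}
An integer scheme is a scheme over every field, so
$r\ge n^{\omega}=n^{9/4}$.  Hence $n^2\le r^{8/9}$, and
Theorem~\ref{thm:main} applies with $\delta=1/9$ and $c=0$.
\end{proof}

Any lower bound $\omega>2$ would serve equally well.  Some tallness
hypothesis is needed in Theorem~\ref{thm:main}.  The $k$-th power of
the $2\times2$ Hadamard matrix requires $k2^{k-1}$ additions, by
Morgenstern's determinant bound~\cite{Mor73}.

\section{Rank and total cost}\label{sec:uniform}

We now allow scalar multiplications and remove the dependence of the
lower-order term on the scheme.  Both dimensions of $H$ are
polynomially smaller than the number of outputs.  So it can be applied
by a method with a small polynomial overhead.  The required bound goes
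back to Lotti and Romani~\cite{LR83}.  We include a proof that covers
all commutative rings.

\begin{lemma}[square matrices in batch]\label{lem:square}
Fix $\eta>0$.  For every $L\ge2$ there is $M'\le L^{O(1)}$ such that
any $L\times L$ matrix over $R$ can be applied to $M'$ vectors with
$O(L^{1+\eta}M')$ operations.
\end{lemma}

\begin{proof}
Write $\langle a,b,c\rangle$ for the trilinear form of an $a\times b$
by $b\times c$ product.  Let $u_{ij},v_{ij}$ be independent variables
for $i,j<q$.  Extend them to $q\times q$ arrays so that $u$ has zero
last column and zero column sums, and $v$ has zero last row and zero
row sums.  Sch\"onhage's identity~\cite{Sch81}, which holds over
$\Z[\sigma]$, is
\begin{multline*}
\sum_{i,j}(x_i+\sigma u_{ij})(y_j+\sigma v_{ij})(w+\sigma^2z_{ij})
-\Bigl(\sum_ix_i\Bigr)\Bigl(\sum_jy_j\Bigr)w\\
=\sigma^2\Bigl(\sum_{i,j}x_iy_jz_{ij}
+w\sum_{i,j<q}u_{ij}v_{ij}\Bigr)+O(\sigma^3).
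\end{multline*}
Take its $qt$-th tensor power and extract the coefficient of
$\sigma^{2qt}$.  This bounds the rank over $\Z$ of
$(\langle q,1,q\rangle\oplus\langle1,(q-1)^2,1\rangle)^{\otimes qt}$ by
$(2qt+1)^2(q^2+1)^{qt}$.  That tensor has $\binom{qt}t\ge q^t$ direct
summands $\langle q^t,(q-1)^{2(q-1)t},q^t\rangle$.  Adding the outputs
of $q^t$ of them gives $\langle n_0,M_0,n_0\rangle$, where
\[
n_0=q^t,\qquad M_0=q^t(q-1)^{2(q-1)t}.
\]
The rank bound divided by $n_0M_0$ is
\[
(2qt+1)^2\Bigl[(1+q^{-2})^q\Bigl(1+\frac1{q-1}\Bigr)^{2(q-1)}\Bigr]^t
\le(2qt+1)^2e^{3t}.
\]
Fix $q$ with $q^\eta>e^3$, and then $t$ so large that this is at most
$n_0^\eta$.  Permuting the roles of the three matrices gives an integer
scheme of rank at most $n_0^{1+\eta}M_0$ for
$\langle n_0,n_0,M_0\rangle$.

Use this fixed scheme recursively with a constant left matrix, so that
its products are scalar multiplications.  The cost at depth $i$
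satisfies
$s_i\le n_0^{1+\eta}M_0\,s_{i-1}+O((n_0M_0)^i)$, whence
$s_i=O((n_0^{1+\eta}M_0)^i)$.  Take $i=\lceil\log_{n_0}L\rceil$ and
$M'=M_0^i$.
\end{proof}

\begin{theorem}[tall matrices in batch]\label{thm:batch}
For every $\delta$ there are constants $C$ and $\kappa$ such that any
$\delta$-tall matrix with $r$ rows, over any commutative ring, can be
applied to $M$ vectors with at most $Cr(M+r^\kappa)$ operations, for
every $M\ge1$.
\end{theorem}

\begin{proof}
For bounded $r$, direct evaluation suffices.  Otherwise take
$U\otimes I_{M_1}=GH$ from Proposition~\ref{prop:factor}, with
$M_1\le r^{\kappa_1}$.  Both dimensions of $H$ are at most
$L=\lfloor r^{1-\eta}M_1\rfloor\le r^{\kappa_1+1}$.  Apply
Lemma~\ref{lem:square} with $\eta/(\kappa_1+1)$ in place of $\eta$.  It
applies $H$ to some number $M'\le r^{O(1)}$ of vectors, at cost
$O(Lr^\eta)=O(rM_1)$ per vector.  Following this by $M'$ copies of $G$
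applies $U$ to $M_1M'$ vectors with $O(rM_1M')$ operations.  Choose
$\kappa$ with $M_1M'\le r^\kappa$.  Divide the $M$ given vectors into
batches of size $M_1M'$, padding the last.
\end{proof}

\begin{theorem}[bounded depth suffices]\label{thm:uniform}
For every $\delta$ there are constants $C$ and $k_0$ with the following
property.  For every $\delta$-tall scheme of rank $r$ over a
commutative ring and every $k\ge k_0$, the $k$-th power is evaluated
with its $r^k$ products and at most $Cr^k$ additions and scalar
multiplications.
\end{theorem}

\begin{proof}
Take $\kappa$ in Theorem~\ref{thm:batch} to be an integer, and put
$k_0=\kappa+1$.  Apply an $r\times m$ leg along one axis at a time,
using that theorem at each stage.  Up to a constant factor, the cost is
at most
\[
\sum_{i=1}^kr\bigl(r^{i-1}m^{k-i}+r^\kappa\bigr)
\le\frac{r^k}{1-2^{-\delta}}+kr^{k_0}.
\]
For $k\ge k_0$ we have $k\le k_0r^{k-k_0}$, so this is $O(r^k)$.  Treat
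all three legs in this way, and transpose the third.
\end{proof}

Fix a field.  Let $\rk(n)$ be the rank of $n\times n$ matrix
multiplication over it, and let $\ops(n)$ be the least size of a
division-free arithmetic circuit for the product.  It is classical that
$\rk(n)\le2\ops(n)$ and that the two quantities have the same
exponent~\cite{BCS97}.  Alman and Yu~\cite[Corollary~2.5]{AY25} showed
that a bound $\rk(n)=O(n^2)$ would give
$\ops(n)=n^2(\log n)^{O(1)}$.  For exponents above $2$ we lose no
logarithm.

\begin{corollary}[rank bounds are circuit bounds]\label{cor:rank}
For every $\tau>2$ there are constants $C$ and $k$ with the following
property, over every field.  If $h\ge1$ is nondecreasing and
$\rk(n)\le n^\tau h(n)$ for all $n\ge2$, then
\[
\ops(n)\le C\,n^\tau h(n)^k\qquad\text{for all }n\ge2 .
\]
In particular, $\rk(n)=O(n^\tau)$ if and only if $\ops(n)=O(n^\tau)$.
\end{corollary}

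\begin{proof}
Put $\delta=1-2/\tau$, $k=k_0(\delta)$ and $b=\lceil n^{1/k}\rceil$.
Then $2\le b\le n$ and $n\le b^k\le2^kn$.  Pad an optimal $b\times b$
scheme with zero products to rank $r=\lceil b^\tau h(b)\rceil$.  The
padded scheme is $\delta$-tall.  Theorem~\ref{thm:uniform} gives
$\ops(n)=O(r^k)=O(n^\tau h(n)^k)$.
\end{proof}

The case of interest is $\tau=\omega$.  The exponent is attained up to
a constant factor by arithmetic circuits exactly when it is so attained
by the rank.

\section{The floor and the sign gap}\label{sec:floor}

For an integer matrix $X$, let $a(X)$ be the least number of additions
that compute $X$ after a free unimodular change of its inputs.  This is
the leg cost of~\cite{Sidebottom26}.  Each addition creates at most one
new form up to sign.  So $a(X)$ is at least the number of distinct
nonzero rows up to sign, minus the number of columns.  This is the
counting floor.  For a single step, it is attained by only $32$ of the
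$1{,}079$ legs decided over $\F_2$ in~\cite{Sidebottom26}.  For high
powers it has the right order of magnitude.

\begin{corollary}[the floor is tight up to a constant]\label{cor:floor}
Let $U$ have entries in $\{0,\pm1\}$, with $m$ columns and $d\ge2$
distinct nonzero rows up to sign.  If $m\le d^{1-\delta}$, then
\[
d^k-m^k\ \le\ a(U^{\otimes k})\ \le\ (C_\delta+o(1))\,d^k
\qquad(k\to\infty),
\]
where $C_\delta$ depends only on $\delta$.  The upper bound needs no
free change of basis.
\end{corollary}

\begin{proof}
The $d$ rows are pairwise non-proportional.  Hence $U^{\otimes k}$ has
exactly $d^k$ distinct nonzero rows up to sign, which gives the lower
bound.  For the upper bound, apply Theorem~\ref{thm:main}(ii) to the
matrix formed by the $d$ rows.  The remaining outputs are zeros or
signed copies.
\end{proof}

A \emph{sign model} of a matrix multiplication scheme over $\F_2$ is a
ternary scheme for the same product with the same support.  For one
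step, the best addition count can vary from one sign model to another,
and can exceed the count over $\F_2$~\cite{Sidebottom26}.  For high
powers the ratio is bounded.

\begin{corollary}[bounded sign gap]\label{cor:sign}
Take a $\delta$-tall $n\times n$ scheme over $\F_2$ with no zero row,
and any sign model of it.  For all sufficiently large $k$, the $k$-th
power of the sign model can be evaluated over $\Z$ with at most
$C_\delta$ times as many additions as the $k$-th power of the original
scheme needs over $\F_2$ in its best bases.  Here $C_\delta$ depends
only on $\delta$.
\end{corollary}

\begin{proof}
Over $\F_2$, in any bases, the decoding circuit connects each of the
$r^k$ products to one of the $n^{2k}$ outputs.  An addition merges at
most two connected components, so at least
$r^k-n^{2k}=(1-o(1))\,r^k$ additions are needed.  Compare this with
Theorem~\ref{thm:main}(iii).
\end{proof}

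\section{Open problems}\label{sec:open}

(1)~What is the least constant $C^*$ in Corollary~\ref{cor:absolute}?
Each leg of Strassen's scheme has seven distinct rows, so the floor and
the transposition principle give $C^*\ge4$, that is, a leading
coefficient of at least $5$.  We know no larger lower bound, and our
upper bound is enormous.
(2)~Must the constant in Theorem~\ref{thm:main}(ii) grow as
$\delta\to0$?  A natural test is the $(m+1)\times m$ matrix that
appends to a vector the sum of its entries.
(3)~How few steps can be taken together?  Our values of $j$ and $k_0$
are large, and we do not know whether two steps already give a bounded
number of operations per product.
(4)~Is $\ops(n)=O(\rk(n))$?  Corollary~\ref{cor:rank} proves this if
$\rk(n)=\Theta(n^\tau)$ for some $\tau>2$.  In general it raises the
overhead $h(n)$ to a fixed power.

\end{document}
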